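\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\bf A $Z$-eigenvalue localization set for tensors of order at least four and the limits of its improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Zhao (arXiv:1704.03707) bounded the $Z$-eigenvalues of a real tensor by splitting each row sum according to whether a given index occurs. For order $m\geq4$, these partial sums are shown to give a Brualdi-type set in which the radius for a circuit of length $k$ carries a factor asymptotic to $C_mk^{-(m-2)/2}$. Here $C_m$ is explicit and $C_4=e$. Both the exponent and the constant are optimal for sets of this form valid in all dimensions. For every tensor, the resulting bound on the $Z$-spectral radius is within a factor $17/4$ of the best bound for general tensors that uses only the same circuit products. It does not always improve on Zhao's bound, but in dimension $n$ it can do so by a factor of order $n^{(m-2)/2}$. Finally, under the small-set expansion hypothesis, the best bound for general real tensors that uses all of Zhao's partial sums is NP-hard to approximate within any constant factor.

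\section{Introduction}
Let $N=\{1,\ldots,n\}$ with $n\geq2$, and let $\R^{[m,n]}$ be the space of real tensors $\A=(a_{i_1\cdots i_m})$ with all $m$ indices in $N$. For $x\in\R^n$, define the vector $\A x^{m-1}$ by
\[
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
\]
A real number $\lambda$ is a $Z$-eigenvalue of $\A$ \cite{qi,lim} if $\A x^{m-1}=\lambda x$ for some real $x$ with $x^Tx=1$. These numbers form the set $\sigma(\A)$. The supremum of their moduli is the $Z$-spectral radius $\varrho(\A)$, taken to be $0$ if $\sigma(\A)$ is empty. The tensor is nonnegative if all its entries are, and weakly symmetric \cite{cpz} if the gradient of $x^T\A x^{m-1}$ is $m\A x^{m-1}$.

The basic localization result is the Ger\v{s}gorin-type theorem of Wang, Zhou and Caccetta.

\begin{thm}\emph{\cite[Theorem 3.1]{wzc}}\label{wang}
Let $\A\in\R^{[m,n]}$. Then
\[
\sigma(\A)\subseteq\bigcup_{i\in N}\{z\in\mathbb{C}:|z|\leq R_i(\A)\},
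\quad\text{where}\quad R_i(\A)=\sum_{i_2,\ldots,i_m\in N}|a_{ii_2\cdots i_m}|.
\]
\end{thm}

Zhao \cite{zjia,zhao} refined it by writing $R_i(\A)$ as the sum of
\[
r_i^{\Delta_j}(\A)=\sum_{j\in\{i_2,\ldots,i_m\}}|a_{ii_2\cdots i_m}|
\quad\text{and}\quad
r_i^{\overline\Delta_j}(\A)=\sum_{j\notin\{i_2,\ldots,i_m\}}|a_{ii_2\cdots i_m}|,
\]
and then treating two rows at a time. The resulting Brauer-type bound can be written as follows.

\begin{thm}\emph{\cite[Theorem 6]{zhao}}\label{zhao}
Let $\A\in\R^{[m,n]}$ be weakly symmetric and nonnegative. Then
\[
\varrho(\A)\leq\Omega_{max}(\A)=\max_{i\in N}\min_{j\neq i}\min\{R_i(\A),\rho(M_{i,j})\},
\]
where $\rho$ denotes the spectral radius of a matrix and
\[
M_{i,j}=\begin{pmatrix}r_i^{\overline\Delta_j}(\A)&r_i^{\Delta_j}(\A)\\ r_j^{\overline\Delta_j}(\A)&r_j^{\Delta_j}(\A)\end{pmatrix}.
\]
\end{thm}

This bound holds for every real tensor. Indeed, if $x_t$ is an eigenvector component of largest modulus, inequalities (2) and (3) of \cite{zhao} say that $|\lambda|\xi\leq M_{t,j}\xi$ for $\xi=(|x_t|,|x_j|)^T$. We compare with $\Omega_{max}$ because the underlying set $\Omega(\A)$, as printed in \cite[Theorem 4]{zhao}, can miss eigenvalues. For the fourth-order diagonal tensor with diagonal $(1,1,4,4)$ it equals $\{|z|\leq1\}\cup\{|z|=4\}$, whereas $(0,0,1,1)^T/\sqrt2$ has eigenvalue $2$.

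Further Brauer-type sets appear in \cite{znew,sang}, and Li, Liu and Vong \cite{llv} bound $\varrho(\A)$ through a nonnegative matrix. Passing from pairs of rows to circuits is Brualdi's idea \cite{brualdi}. It was carried over to tensors in \cite{bu} and to $Z$-eigenvalues in \cite{yao}. To our knowledge, these results contain no factor that decays with the length of a circuit.

This paper asks how much can be gained from Zhao's partial sums when $m\geq4$. The proof of Theorem \ref{zhao} uses the condition $x^Tx=1$ only through $|x_i|\leq1$. Using it fully, we obtain a set that discounts long circuits (Theorem \ref{main}). We then prove three limits on further improvement: for sets of the same form (Theorem \ref{sharp}), for bounds using the same circuit products (Theorem \ref{each}), and, under a complexity hypothesis, for efficient approximation of the best bound using all the partial sums (Theorem \ref{hard}). These limits concern general tensors, and are not claimed within the weakly symmetric class.

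\section{Main results}
In this section we construct the new set and compare it with all sets of its form. Unless stated otherwise, $m\geq4$. Put $\alpha=(m-2)/2$ and
\begin{equation}\label{C}
C=C_m=\sup_{s>0}\varphi(s),\qquad
\varphi(s)=\frac{(es)^\alpha}{e^{\alpha s}-1}=\frac{(se^{1-s})^\alpha}{1-e^{-\alpha s}}.
\end{equation}
Since $se^{1-s}\leq1$, the constant $C_m$ is nonincreasing in $m$. Also $C_m\geq\varphi(1)>1$ and $C_4=e$. Numerically, $C_5\approx1.427$ and $C_6\approx1.196$. Define
\[
c_k=k^{\alpha k-2}/C^{k-1}\qquad(k\geq1).
\]

A \emph{circuit} of length $|\gamma|=k\geq1$ is a cyclic sequence $\gamma=(i_1,\ldots,i_k)$ of distinct indices. Its arcs are $(i_1,i_2),\ldots,(i_k,i_1)$; for $k=1$ the only arc is the loop $(i_1,i_1)$. For a matrix $W=(w_{ij})$ and a tensor $\A$, the \emph{circuit products} are
\[
w(\gamma)=\prod_{(i,j)\in\gamma}w_{ij},\qquad r_\gamma(\A)=\prod_{(i,j)\in\gamma}r_i^{\Delta_j}(\A).
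\]

The proof of the inclusion eliminates one index at a time. Each step turns a circuit product into a sum of $2^k$ terms, and bounding them separately would lose too much. The first lemma, a variant of Weyl's majorization inequality \cite{weyl}, bounds them together.

\begin{lem}\label{major}
Let $p_1,\ldots,p_k,q_1,\ldots,q_k,a\geq0$ and $b,\beta>0$. Suppose that $\prod_lp_l\leq a$ and that
\[
\prod_{l\in T}q_l\prod_{l\notin T}p_l\leq b\beta^{|T|-1}
\]
for every nonempty $T\subseteq\{1,\ldots,k\}$. Then $\prod_l(p_l+q_l)\leq(a+b)(1+\beta)^{k-1}$.
\end{lem}
\begin{proof}
We may assume that every $p_l+q_l$ is positive. Put $\mu_l=q_l/(p_l+q_l)$, and relabel so that $\mu_1\geq\cdots\geq\mu_k$. Set $\mu_0=1$, $\mu_{k+1}=0$ and $h(\mu)=\mu^\mu(1-\mu)^{1-\mu}>0$, with $0^0=1$. The hypotheses give
\begin{align*}
\prod_{l=1}^kh(\mu_l)(p_l+q_l)&=\prod_{l=1}^kp_l^{1-\mu_l}q_l^{\mu_l}
=\prod_{j=0}^k(q_1\cdots q_jp_{j+1}\cdots p_k)^{\mu_j-\mu_{j+1}}\\
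&\leq a^{1-\mu_1}b^{\mu_1}\prod_{l=2}^k\beta^{\mu_l}.
\end{align*}
By the weighted arithmetic--geometric mean inequality, $a^{1-\mu}b^\mu\leq h(\mu)(a+b)$ and $\beta^\mu\leq h(\mu)(1+\beta)$. Cancelling the factors $h(\mu_l)$ finishes the proof.
\end{proof}

We need two properties of the numbers $c_k$.

\begin{lem}\label{num}
Let $k\geq1$ be an integer and $K=k+1$.

\emph{(i)} If $k_1,\ldots,k_\ell$ are positive integers with sum $k$, then $\prod_jc_{k_j+1}\leq c_{k+1}K^{1-\ell}$.

\emph{(ii)} If $0<t\leq1/K$ and $\delta=t^\alpha/(1-t^\alpha)$, then
\[
(1-t)^{\alpha k}(c_k+\delta c_{k+1})(1+\delta/K)^{k-1}\leq c_k.
\]
\end{lem}
\begin{proof}
(i) Write
\[
c_{j+1}=C^{-j}(j+1)^{j-1}e^{(\alpha-1)f(j)},\qquad f(j)=(j+1)\ln(j+1).
\]
The function $f$ is convex with $f(0)=0$, so $\sum_jf(k_j)\leq f(k)$. Moreover, $\prod_j(k_j+1)^{k_j-1}\leq K^{k-\ell}$. These two inequalities give (i).

(ii) Put
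\[
E=(1-t)^{\alpha k},\qquad b=\frac{c_{k+1}}{c_k}=\frac{k^2}{CK^2}\Big(\frac{K^K}{k^k}\Big)^\alpha.
\]
We must show that $E(1+\delta b)(1+\delta/K)^{k-1}\leq1$.

Case I: $m=4$. Here $\alpha=1$ and $C=e$, so $b\leq k^2/K$ and $b+(k-1)/K<k$. The arithmetic--geometric mean inequality gives
\[
(1+\delta b)(1+\delta/K)^{k-1}\leq(1+\delta)^k=1/E.
\]

Case II: $m\geq5$, so that $\alpha\geq3/2$. Let $D=(k-1)\delta/K$. Since $(1+\delta/K)^{k-1}\leq e^D$ and $(1-D)e^D\leq1$, it suffices to prove $E(1+\delta b)\leq1-D$, that is,
\begin{equation}\label{goal}
Et^\alpha b+\frac{k-1}{K}t^\alpha\leq(1-E)(1-t^\alpha).
\end{equation}
Put $s=Kt\in(0,1]$ and $G=1-e^{-\alpha s}$. We have
\[
t(1-t)^k\frac{K^K}{k^k}=s\Big(1+\frac{1-s}{k}\Big)^k\leq se^{1-s},
\]
so (\ref{C}) yields $Et^\alpha b\leq k^2G/K^2$. The concavity of $1-e^{-\alpha s}$ in $s$ gives
\[
G\geq(1-e^{-\alpha})s\geq\tfrac34K^\alpha t^\alpha,
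\qquad 1-E\geq1-e^{-\alpha sk/K}\geq\frac kKG.
\]
As $t^\alpha\leq K^{-\alpha}$, inequality (\ref{goal}) therefore follows from
\[
\frac{k^2}{K^2}+\frac{4(k-1)}{3K^{1+\alpha}}\leq\frac kK(1-K^{-\alpha}).
\]
This is equivalent to $\frac73-\frac4{3k}\leq K^{\alpha-1}$, whose right side is at least $\sqrt{k+1}$. For $k=1,2,3,4$ the left side equals $1,\frac53,\frac{17}9,2$, and for $k\geq5$ it is less than $\frac73<\sqrt6$. So the inequality holds for all $k$.
\end{proof}

The key step is a statement about nonnegative matrices.

\begin{lem}\label{key}
Let $W=(w_{ij})$ be a nonnegative matrix indexed by a finite nonempty set $V$. Suppose that $u$ and $y$ are positive vectors with $\sum_{i\in V}u_i=1$ and
\begin{equation}\label{sub}
y_i\leq\sum_{j\in V}w_{ij}u_j^\alpha y_j\qquad(i\in V).
\end{equation}
Then $w(\gamma)\geq c_{|\gamma|}$ for some circuit $\gamma$ in $V$.
\end{lem}
\begin{proof}
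We use induction on $|V|$. If $V=\{i\}$, then $w_{ii}\geq1=c_1$. Let $|V|\geq2$, and suppose that $w(\gamma)<c_{|\gamma|}$ for every circuit in $V$.

Choose $v\in V$ with $u_v$ least. Put $t=u_v\leq1/|V|$ and $\delta=t^\alpha/(1-t^\alpha)$. Since $w_{vv}<1$, row $v$ of (\ref{sub}) gives
\[
t^\alpha y_v\leq\delta\sum_{j\neq v}w_{vj}u_j^\alpha y_j.
\]
Substituting this into the other rows, we see that the hypotheses of the lemma hold on $V\setminus\{v\}$ for
\[
u_j'=\frac{u_j}{1-t},\qquad w_{ij}'=(1-t)^\alpha(w_{ij}+\delta w_{iv}w_{vj}).
\]

Let $\gamma$ be a circuit of length $k$ in $V\setminus\{v\}$. Then $t\leq1/(k+1)$. Take any set $T$ of $\ell\geq1$ arcs of $\gamma$, and replace each $(i,j)\in T$ by the two arcs $(i,v),(v,j)$. The resulting closed walk splits at $v$ into $\ell$ circuits. Their lengths are $k_1+1,\ldots,k_\ell+1$, where the $k_j$ are positive and have sum $k$. By Lemma \ref{num}(i),
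\[
\prod_{(i,j)\in T}\delta w_{iv}w_{vj}\prod_{(i,j)\in\gamma\setminus T}w_{ij}
\leq\delta^\ell\prod_{j=1}^\ell c_{k_j+1}\leq\delta c_{k+1}\Big(\frac\delta{k+1}\Big)^{\ell-1}.
\]
Apply Lemma \ref{major} with $a=w(\gamma)<c_k$, $b=\delta c_{k+1}$ and $\beta=\delta/(k+1)$. Together with Lemma \ref{num}(ii), it gives
\[
w'(\gamma)\leq(1-t)^{\alpha k}\big(w(\gamma)+\delta c_{k+1}\big)\Big(1+\frac\delta{k+1}\Big)^{k-1}<c_k.
\]
Since $\gamma$ was arbitrary, this contradicts the induction hypothesis.
\end{proof}

\begin{thm}\label{main}
Let $\A\in\R^{[m,n]}$ with $m\geq4$. Then
\[
\sigma(\A)\subseteq\Gamma(\A)=\bigcup_\gamma\Gamma_\gamma(\A),
\]
where $\gamma$ ranges over the circuits in $N$ and, with $k=|\gamma|$,
\[
\Gamma_\gamma(\A)=\Big\{z\in\mathbb{C}:|z|^k\leq\frac{k^2}{C_m}\Big(\frac{C_m}{k^{(m-2)/2}}\Big)^kr_\gamma(\A)\Big\}.
\]
\end{thm}
\begin{proof}
Clearly $0\in\Gamma(\A)$. Let $\lambda\neq0$ be a $Z$-eigenvalue with unit eigenvector $x$. The number $|x_{i_2}\cdots x_{i_m}|$ is at most the sum of $|x_j|^{m-1}$ over the distinct $j\in\{i_2,\ldots,i_m\}$. Hence
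\begin{equation}\label{row}
|\lambda||x_i|\leq\sum_{j\in N}r_i^{\Delta_j}(\A)|x_j|^{m-1}\qquad(i\in N).
\end{equation}
Apply Lemma \ref{key} on the support of $x$, with $u_j=x_j^2$, $y_j=|x_j|$ and $w_{ij}=r_i^{\Delta_j}(\A)/|\lambda|$. It yields a circuit $\gamma$ with $c_{|\gamma|}|\lambda|^{|\gamma|}\leq r_\gamma(\A)$, which means $\lambda\in\Gamma_\gamma(\A)$.
\end{proof}

The next theorem shows that, for long circuits, at most the polynomial factor $k^2/C_m$ can be saved. For a real matrix $W$, let $\T(W)$ be the tensor with $a_{ij\cdots j}=w_{ij}$ and all other entries zero. Then
\[
r_i^{\Delta_j}(\T(W))=|w_{ij}|,\qquad(\T(W)x^{m-1})_i=\sum_jw_{ij}x_j^{m-1}.
\]

\begin{thm}\label{sharp}
Let $m\geq4$. Let $\theta_1,\theta_2,\ldots$ be positive numbers such that, for every $n$ and every nonnegative $\A\in\R^{[m,n]}$,
\[
\sigma(\A)\subseteq\bigcup_{k=1}^n\bigcup_{|\gamma|=k}\Big\{z\in\mathbb{C}:|z|^k\leq\theta_k\Big(\frac{C_m}{k^{(m-2)/2}}\Big)^kr_\gamma(\A)\Big\}.
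\]
Then $\limsup_{k\to\infty}\theta_k\geq1$. In particular, Theorem \ref{main} becomes false if $C_m$ is decreased or the exponent $(m-2)/2$ is increased.
\end{thm}
\begin{proof}
Let $d(i,j)\in\{1,\ldots,n\}$ be congruent to $j-i$ modulo $n$. For $s>0$, put
\[
w_{ij}=e^{-\alpha s\,d(i,j)},\qquad\A=\T(W),\qquad L=sn.
\]
Along any circuit the numbers $d(i,j)$ add up to a positive multiple of $n$, so $r_\gamma(\A)\leq e^{-\alpha L}$. The vector $n^{-1/2}(1,\ldots,1)^T$ has the $Z$-eigenvalue
\[
\lambda=n^{-\alpha}\frac{1-e^{-\alpha L}}{e^{\alpha s}-1}=\frac{\tau C}{(eL)^\alpha},
\qquad\tau=(1-e^{-\alpha L})\frac{\varphi(s)}C\leq1.
\]

If $m\geq5$, then $\varphi$ tends to $0$ at both ends of $(0,\infty)$, and we let $s$ be a maximizer. If $m=4$, we take $s=n^{-2/3}$ and note that $\varphi(s)/C=s/(e^s-1)\geq e^{-s}$. In both cases, $L\to\infty$ and $\tau^L\to1$ as $n\to\infty$.

By hypothesis there is a length $k=k(n)$ with $\lambda^k\leq\theta_k(Ck^{-\alpha})^ke^{-\alpha L}$, that is,
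\begin{equation}\label{theta}
\theta_k\geq\tau^k\Big(\frac k{eL}\Big)^{\alpha k}e^{\alpha L}.
\end{equation}
For each fixed $k$ the right side tends to infinity, so $k(n)\to\infty$. If $k\leq3L$, then (\ref{theta}) and $e^{L/k}\geq eL/k$ give $\theta_k\geq\tau^{3L}$. If $k>3L$, then (\ref{theta}) gives $\theta_k\geq(\tau(3/e)^\alpha)^k$, which is at least $1$ for large $n$. Thus $\liminf_n\theta_{k(n)}\geq1$.

Decreasing $C_m$ or increasing the exponent in Theorem \ref{main} amounts to taking a sequence with $\theta_k\to0$. This proves the last assertion.
\end{proof}

\begin{remark}
For $m=3$, no sequence of factors independent of $n$ works. Let $\nu=n-1$, and let the nonzero entries be $a_{1jj}=\sqrt\nu$ and $a_{j11}=1$ for $j\geq2$. Only circuits of length two have a nonzero product, and for them $r_\gamma(\A)=\sqrt\nu$. However, the vector with $x_1=2^{-1/2}$ and $x_j=(2\nu)^{-1/2}$ for $j\geq2$ has an eigenvalue with $\lambda^2=\nu/2$.
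\end{remark}

\begin{remark}
For $\alpha=1$ and uniform $u$, Lemma \ref{key} is a weighted relative of the results on short circuits in digraphs of large out-degree \cite{ch,cs}. A spectral question of this kind for $0$--$1$ matrices, due to Charbit, is recorded in \cite[Section 6.3]{sul}. We make no claim of sharpness for such matrices. Removing one vertex while controlling a potential is the method of \cite{abcgz}, and elimination was used to refine Brualdi's sets for matrices in \cite{bw}.
\end{remark}

The following example shows the size of the possible gain.

\begin{example}
Let $m=6$, $n=100$ and $\A=\T(W)$, where $w_{ij}=4\cdot5^{-d(i,j)}$ with $d(i,j)$ as above. Every row sum equals $R=1-5^{-100}$, and $10^{-4}R$ is a $Z$-eigenvalue. Theorem \ref{wang} and the bound $\Omega_{max}$ both give
\[
\varrho(\A)\leq R.
\]
No argument that uses the normalization only through $|x_i|\leq1$ can do better, because $\A x^{m-1}=Rx$ for $x=(1,\ldots,1)^T$. Bounds through the spectral norm or the Frobenius norm are at least the largest entry, $0.8$. The largest product over circuits of length $k$ is $4^k5^{-100}$, so Theorem \ref{main} gives
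\[
\varrho(\A)\leq1.12\times10^{-4}.
\]
The largest disc belongs to $k=77$.
\end{example}

\section{An upper bound for the $Z$-spectral radius and the limits of its improvement}
We now turn Theorem \ref{main} into a bound and measure it against the best possible bounds for an individual tensor.

\begin{thm}\label{bound}
Let $\A\in\R^{[m,n]}$ with $m\geq4$. Then
\[
\varrho(\A)\leq\Gamma_{max}(\A)=\max_\gamma\kappa_{|\gamma|}\,r_\gamma(\A)^{1/|\gamma|},
\qquad\kappa_k=C^{1-1/k}k^{2/k-\alpha}.
\]
Given the numbers $r_i^{\Delta_j}(\A)$ and $\kappa_k$, the bound can be evaluated with $O(n^4)$ multiplications, comparisons and root extractions. If $m\geq5$, then
\[
\Gamma_{max}(\A)\leq\max_{i,j\in N}r_i^{\Delta_j}(\A)\leq\max_{i\in N}R_i(\A).
\]
\end{thm}
\begin{proof}
The number $\Gamma_{max}(\A)$ is the radius of $\Gamma(\A)$. The derivative of $\ln\kappa_k$ with respect to $k$ is $(2+\ln C-2\ln k-\alpha k)/k^2$, which is negative for $k\geq2$. Hence $\kappa_2>\kappa_3>\cdots$.

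A closed walk without loops splits into circuits of length at least two, and on one of them the geometric mean of the arc weights is at least that of the walk. So the maximum is unchanged if we also admit loop-free closed walks of lengths $2,\ldots,n$. Their largest products are the diagonal entries of the $(\max,\times)$ powers of the matrix $(r_i^{\Delta_j}(\A))$ with its diagonal set to zero. This gives the operation count.

Finally, $e^x-1\geq x+x^2/2\geq\sqrt2x^{3/2}$ for $x>0$, so $C_5\leq(2e/3)^{3/2}/\sqrt2<2$. For $m\geq5$ it follows that $\kappa_2=2^{1-\alpha}\sqrt C<1=\kappa_1$, and so every $\kappa_k\leq1$.
\end{proof}

By the next theorem, no bound that is valid for all nonnegative tensors and depends only on the circuit products can improve on $\Gamma_{max}$ by more than a factor $17/4$, on any input.

\begin{thm}\label{each}
Let $\A\in\R^{[m,n]}$ with $m\geq4$. Then there is a nonnegative $\B\in\R^{[m,n]}$ such that $r_\gamma(\B)=r_\gamma(\A)$ for every circuit $\gamma$, and
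\[
\tfrac4{17}\Gamma_{max}(\A)\leq\varrho(\B)\leq\Gamma_{max}(\A).
\]
\end{thm}
\begin{proof}
The second inequality follows from Theorem \ref{bound}. If $\Gamma_{max}(\A)=0$, take $\B=0$. Otherwise, let the maximum be attained at a circuit $\gamma$ of length $k$.

Put $w_{ij}=r_i^{\Delta_j}(\A)$ if $(i,j)$ lies on a circuit with positive product, and $w_{ij}=0$ otherwise. This changes no circuit product. Up to a permutation, $W$ is block diagonal, and $\gamma$ lies in the index set $V$ of an irreducible block.

Let $u$ be a positive vector on $V$ with sum $1$. Let $\lambda$ and $z>0$ be the Perron root and a Perron vector of $(w_{ij}u_j^\alpha)_{i,j\in V}$. Put $x_i=\sqrt{u_i}$ and $d_i=z_i/x_i$ for $i\in V$, and $x_i=0$ and $d_i=1$ for $i\notin V$. The tensor $\B=\T\big((w_{ij}d_j/d_i)\big)$ has the required circuit products, and $\B x^{m-1}=\lambda x$.

Multiplying the inequalities $\lambda z_i\geq w_{ij}u_j^\alpha z_j$ along $\gamma$ gives
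\[
\lambda\geq\Big(r_\gamma(\A)\prod_{j\in\gamma}u_j^\alpha\Big)^{1/k}.
\]
As $u$ tends to the uniform distribution on $\gamma$, the right side tends to $\Gamma_{max}(\A)/(k^\alpha\kappa_k)$. Since $C\leq e$,
\begin{equation}\label{const}
k^\alpha\kappa_k\leq\exp\Big(1+\frac{2\ln k-1}k\Big)\leq\exp(1+2e^{-3/2})<\frac{17}4.
\end{equation}
A suitable $u$ therefore gives the first inequality.
\end{proof}

The partial sums carry more information than their circuit products. The least bound that depends only on them and is valid for all real tensors is
\[
\Lambda(\A)=\sup\big\{\varrho(\B):r_i^{\Delta_j}(\B)=r_i^{\Delta_j}(\A),\ r_i^{\overline\Delta_j}(\B)=r_i^{\overline\Delta_j}(\A)\ \text{for all }i,j\big\},
\]
where $\B$ ranges over $\R^{[m,n]}$. It satisfies $\Lambda\leq\min\{\Omega_{max},\Gamma_{max}\}$. One may ask for an efficiently computable bound within a constant factor of $\Lambda$. We give a conditional negative answer.

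For a regular graph with vertex set $U$, let $P$ be the adjacency matrix divided by the degree, and let $\mathbf1_S$ be the indicator vector of $S\subseteq U$. The \emph{small-set expansion hypothesis} of Raghavendra and Steurer \cite{rs} asserts that for every $\eta>0$ there is $\varepsilon>0$ such that, with $k=\varepsilon|U|$, the following cases are NP-hard to distinguish:

(a) $\mathbf1_S^TP\mathbf1_S\geq(1-\eta)k$ for some $S$ of size $k$;

(b) $\mathbf1_S^TP\mathbf1_S\leq\eta k$ for every $S$ of size $k$.

\noindent The idea of detecting such sets by higher norms is taken from \cite{bbhksz}.

\begin{thm}\label{hard}
Assume the small-set expansion hypothesis, and fix $m\geq4$ and $F\geq1$. Then it is NP-hard to compute, for a nonnegative rational tensor $\A$ of order $m$, a number in $[\Lambda(\A),F\Lambda(\A)]$.
\end{thm}
\begin{proof}
Let $\eta<1/144$ and take a graph as above. We may assume that $k$ is an integer with $2\leq k\leq|U|$. Put $p=m-1\geq3$ and $\beta=1/\lceil\sqrt k\,\rceil$, so that $1/4\leq\beta^2k\leq1$. Use two indices $h_1,h_2$, together with two indices $v',v''$ for each $v\in U$. Let $\A=\T(W)$, where
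\[
w_{v'h}=\beta/2,\qquad w_{v''u'}=\beta^{1-p}P_{vu},\qquad w_{hv''}=\beta^{-p}/k
\]
for $u,v\in U$ and $h\in\{h_1,h_2\}$, and all other entries of $W$ vanish.

Case I: (a) holds for a set $S$. Obtain $\B$ from $\A$ by negating $w_{v'h_2}$ for each $v\notin S$. This preserves all partial sums. The vector $f=P\mathbf1_S$ has entries in $[0,1]$ with sum $k$, and its mean over $S$ is at least $1/2$. By convexity, $\theta=k^{-1}\sum_vf_v^p$ lies in $[2^{-p},1]$. Put $t=\theta^{-1/(p^3-1)}$, so that $1\leq t\leq t^{p^2}\leq4$, and define
\[
y_{h_1}=y_{h_2}=t,\qquad y_{v'}=\beta t^p(\mathbf1_S)_v,\qquad y_{v''}=\beta t^{p^2}f_v.
\]
Substitution gives $\B y^{m-1}=y$ and $\|y\|_2^2\leq16(2+2\beta^2k)\leq64$. The unit vector $y/\|y\|_2$ has eigenvalue $\|y\|_2^{2-m}$. Hence
\begin{equation}\label{yes}
\Lambda(\A)\geq8^{2-m}.
\end{equation}

Case II: (b) holds. Let $Q$ be the set of vectors in $[0,1]^U$ with sum at most $\lfloor k/2\rfloor$. Each is a convex combination of indicator vectors of sets of size at most $\lfloor k/2\rfloor$, and any two such sets lie in a common set of size $k$. Therefore
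\begin{equation}\label{bil}
f^TPg\leq\eta k\qquad(f,g\in Q).
\end{equation}

Let $\B$ have the same partial sums as $\A$, and let $\lambda\neq0$ be a $Z$-eigenvalue of $\B$ with unit eigenvector $x$. Put $y_i=|\lambda|^{-1/(m-2)}|x_i|$. By (\ref{row}), $y_i\leq\sum_jw_{ij}y_j^p$ for all $i$. Write
\[
L=\max\{1,\|y\|_2\},\qquad t=\max\{y_{h_1},y_{h_2}\},\qquad\xi_v=(y_{v'}/\beta)^p.
\]
The three kinds of rows give
\begin{equation}\label{three}
y_{v'}\leq\beta t^p,\qquad y_{v''}\leq\beta(P\xi)_v,\qquad t\leq\frac1k\sum_v(P\xi)_v^p.
\end{equation}
Since $y\neq0$, we have $0<t\leq L$. Moreover, $\xi_v\leq t^{p^2}$ and
\[
\sum_v\xi_v\leq t^{p(p-2)}\beta^{-2}L^2\leq4kL^{p^2}.
\]
As $P$ is doubly stochastic, the same two bounds hold for $P\xi$. Because $k/3\leq\lfloor k/2\rfloor$, both $\xi$ and $P\xi$ belong to $12L^{p^2}Q$. Now (\ref{three}) and (\ref{bil}) yield
\[
t\leq\frac{t^{p^2(p-2)}}k(P\xi)^TP\xi\leq144\eta\,t^{p^2(p-2)}L^{2p^2}.
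\]
Dividing by $t$ and using $t\leq L$ and $L\geq1$, we get $1\leq144\eta L^{p^3}$. So $L>1$, which means $L=\|y\|_2=|\lambda|^{-1/(m-2)}$. Hence
\begin{equation}\label{no}
\Lambda(\A)\leq(144\eta)^{(m-2)/p^3}.
\end{equation}

For sufficiently small $\eta$, depending only on $m$ and $F$, the bounds (\ref{yes}) and (\ref{no}) differ by a factor greater than $F$. The tensor $\A$ is constructed in polynomial time, and the theorem follows.
\end{proof}

We close by comparing the two explicit bounds on symmetric nonnegative tensors.

\begin{example}
Let all entries of $\A\in\R^{[4,n]}$ equal $1$, so that $\varrho(\A)=n^2$. Theorems \ref{wang} and \ref{zhao} give
\[
\varrho(\A)\leq n^3.
\]
Here every $r_i^{\Delta_j}(\A)$ equals $n^3-(n-1)^3$, and $\max_k\kappa_k=\kappa_2=\sqrt e$. Theorem \ref{bound} thus gives
\[
\varrho(\A)\leq\sqrt e\,(3n^2-3n+1),
\]
which has the correct order.
\end{example}

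\begin{remark}
If $W$ is the permutation matrix of an $n$-cycle and $\A=\T(W)$, then $\Omega_{max}(\A)=1$, while $\Gamma_{max}(\A)=\kappa_n<\frac{17}4n^{-(m-2)/2}$ by (\ref{const}). On the other hand, the tensor of \cite[Example 1]{zhao} has $\Omega_{max}=5$ and $\Gamma_{max}=5.75$. Neither bound dominates the other, so one should use their minimum.
\end{remark}

\section{Conclusion}
For tensors of order $m\geq4$, the sums $r_i^{\Delta_j}(\A)$ give a localization set $\Gamma(\A)$ that discounts a circuit of length $k$ by about $C_mk^{-(m-2)/2}$. Neither the exponent nor the constant can be improved uniformly in the dimension. For general tensors, no other use of the circuit products gains more than a factor $17/4$. Under the small-set expansion hypothesis, approximating the best use of all the partial sums within a constant factor is NP-hard. We do not know whether the factor $k^2$ in Theorem \ref{main} can be replaced by a constant.

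\end{document}
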